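\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,framed,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\B}{\mathscr{B}}
\newcommand{\R}{\mathscr{R}}
\newcommand{\X}{\mathscr{X}}

\title{So Long Sucker: Hardness of Two-Player Endgames\\
with Chips of Eliminated Players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the board game \emph{So Long Sucker}, the chips of an eliminated player stay in play. De Carufel and Jerade showed that when two players and only their two colors remain, a short formula in the chip counts names the winner. They conjectured that a third color can be handled similarly.

We show that, under their rules, no such formula exists for three colors unless $\mathrm{P}=\mathrm{NP}$: deciding the winner from the chip counts, written in binary, is NP-hard, even on an unlimited board. Unconditionally, the number of inequivalent boards with at most $N$ chips jumps from at most $2N+1$ to $2^{\Omega(N^{2/3})}$. Both bounds come from an exact solution, for every number of piles, of a family of three-color states. Finally, when the number of eliminated colors is unbounded and the number of piles is limited, two-player endgames are NP-hard even if the chips are listed one by one. This last result does not depend on who moves after an eliminated color captures a pile.
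\end{abstract}

\section{Two-Player Endgames: An Introduction}

\emph{So Long Sucker} (SLS) is a four-player game due to Hausner, Nash, Shapley and Shubik~\cite{HNSS}. It is known for its alliances and betrayals, and Sharan and Adak~\cite{SA} have proposed it as a benchmark for multi-agent learning. Once two players have been eliminated, there is nothing left to negotiate, and one of the two survivors has a winning strategy. It is natural to ask how easily one can tell which.

This question was taken up by Jerade~\cite{J} and by De Carufel and Jerade~\cite{DJ}. They solved the case where the survivors are Blue and Red and every chip in play is blue or red (refer to Theorem~\ref{thm:two}). Their solution has two notable features. The winner is read off from the chip counts with a few additions and comparisons, and the whole board enters the answer through a single integer. They conjecture that a similar analysis is possible when the chips of a third, eliminated player are present, with the aim of ending any game as soon as two players remain.

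We prove that both features are lost as soon as a third color appears, the first one unless $\mathrm{P}=\mathrm{NP}$. The reason is that green chips give Red two different defenses. One costs two green chips for each blue chip. The other requires Red to clear the board first, and then costs three green chips for every two blue chips. Blue must choose which piles to keep away from Red so that both defenses fail, and this choice can encode \textsc{Partition}.

Reductions from problems on binary numbers have been used for other games, such as partizan subtraction games~\cite{DHNP} and the stacking puzzle Hexasort~\cite{KF}. We know of no earlier lower bound for two-player SLS. As in~\cite{DJ}, we consider arbitrary game states, without asking how they arise from the opening.

Sections~\ref{sec:setup} to~\ref{sec:example} give the rules and an example, and Section~\ref{sec:endgame} states our results. Section~\ref{sec:typeIII} solves a family of three-color states. The lower bounds are proved in Sections~\ref{sec:three} and~\ref{sec:many}.

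\subsection{Setup}
\label{sec:setup}

The remaining players are $\B$ (Blue) and $\R$ (Red), with colors $b$ and $r$. The colors of eliminated players are \emph{neutral}. A chip in a player's hand is a \emph{guard} if it has that player's color, and a \emph{prisoner} otherwise.

The board has $k\geq 1$ piles, each a possibly empty stack in which consecutive chips have different colors. We allow $k=\infty$, and then call the board \emph{unlimited}. The number of chips is always finite. An \emph{$x$-pile} is a pile whose top chip has color $x$. A pile is a \emph{singleton} if it has one chip, and \emph{long} if it has more. The number of $x$ chips in a pile $\pi$ is $|\pi|_x$.

\subsection{The Rules with Two Players}
\label{sec:rules}

We use the rules of~\cite{DJ}, specialized to two players. On each turn, the \emph{active player} places one chip from their hand on a pile. An active player with no chip is eliminated, and the other player wins. A player may discard or donate a prisoner at any time. Deals are not binding and play no role here.

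\paragraph{\emph{Capture Rule}:}
Suppose an $x$ chip is placed on an $x$-pile. If $x\in\{b,r\}$, then the player of color $x$ \emph{captures} the pile, new chip included. That player discards one of its chips, takes the others, and becomes active. If $x$ is neutral, then the whole pile is discarded, and we say that it is \emph{killed}.

\paragraph{\emph{Next Player Rule}:}
If the played pile is neither captured nor killed, consider its highest non-neutral chip. If that chip is blue, then $\R$ is active next. If it is red, then $\B$ is. If there is no such chip, then the player who just moved chooses.

\paragraph{\emph{Special Rule}:}
After a kill by color $x$, the turn goes to whoever gave the eliminated player of color $x$ their last turn. This step is repeated until a remaining player is reached. That player is fixed throughout the endgame, and we call them the \emph{heir} of $x$.

\paragraph{Remark.}
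The first arXiv version of~\cite{DJ} uses another convention, which we call the \emph{Rebound Rule}: after a kill, the player who placed the chip moves again. Our three-color results are proved for the Special Rule only. Theorem~\ref{thm:many} holds under both conventions.

\subsection{Example}
\label{sec:example}

Let $\B$ be active and the heir of green. The board is unlimited, and its only non-empty pile is $(b,r)$, listed from the bottom. Player $\B$ has four guards and one red prisoner. Player $\R$ has one guard and four green chips.

Suppose $\B$, $\R$ and $\B$ each place a guard on the pile, and $\R$ then kills it with two green chips. The board is now empty, $\B$ has two guards, and $\R$ has two green chips. Using the prisoner, $\B$ builds the pile $(r,b)$. Then $\R$ must either spend both green chips or let $\B$ win a guard back, and loses either way. Without the prisoner, $\B$ has nothing to threaten. In that case $\R$ answers each guard with one green chip on an empty pile, and wins.

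Theorem~\ref{thm:typeIII} confirms that $\B$ wins the initial state with the prisoner and loses without it. By contrast, the optimal two-color strategy $\mathcal{S}$ of~\cite{DJ} discards every prisoner.

\section{Endgame Situations with Two Players and Neutral Colors}
\label{sec:endgame}

\begin{lemma}
\label{lem:finite}
Every play has finitely many turns. Forbidding donations and voluntary discards does not change the winner of any state.
\end{lemma}

\begin{proof}
A capture or a kill reduces the number of chips in play. Any other turn preserves that number and reduces the total number of chips in hand. Hence plays are finite.

Let $\X$ have a winning strategy in the restricted game. In the full game, $\X$ follows this strategy while pretending that the opponent's donations and voluntary discards did not happen. The real hand of $\X$ contains the pretended one, and the real hand of the opponent is contained in the pretended one. Every placement is therefore legal in both games, and $\X$ is never eliminated.
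\end{proof}

From now on there are no donations or voluntary discards. To show that a strategy wins, it is enough to show that it can always be carried out.

A \emph{round} is a maximal sequence of consecutive turns by one player. A \emph{gift} is a move that places a chip of the opponent's color on a pile topped by that color. The next lemma collects the facts about three colors that we use throughout. We write $g$ for green.

\begin{lemma}
\label{lem:moves}
Suppose that $g$ is the only neutral color and that $\B$ is its heir.
\begin{enumerate}
\item Placing a guard ends the round unless it captures the pile. Placing a chip of the opponent's color ends the round if and only if it is a gift.
\item After a $g$ chip is placed on a $b$-pile, $\R$ is active. After it is placed on an $r$-pile or a $g$-pile, $\B$ is active. After it is placed on an empty pile, the player who placed it chooses.
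\item Capturing a singleton with one's own guard leaves one's hand unchanged. Capturing a long $x$-pile $\pi$ with one's own guard gains at most $|\pi|_x$ guards, with equality if a chip of another color is discarded.
\item The recipient of a gift gains at least one guard, and can gain at least two if the pile was long.
\end{enumerate}
\end{lemma}

\begin{proof}
All four statements are read off from Section~\ref{sec:rules}. For the last two, note that a long pile contains at least two colors.
\end{proof}

We write $\B=(m_b,m_r,m_g)$ and $\R=(n_b,n_r,n_g)$ for the numbers of blue, red and green chips in the two hands. Here is the result that we measure ours against.

\begin{theorem}[De Carufel and Jerade~\cite{DJ}]
\label{thm:two}
Suppose that every chip is blue or red and that $\B$ is active. Let $\beta_1,\dots,\beta_h$ be the long $b$-piles, let $\rho_1,\dots,\rho_\ell$ be the long $r$-piles, and set
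\[
w=\sum_{i=1}^{h}|\beta_i|_b-\sum_{i=1}^{\ell}|\rho_i|_r+\max_{1\leq i\leq\ell}|\rho_i|_r ,
\]
where an empty maximum is $0$. Then $\B$ has a winning strategy if and only if $m_b>0$ and either $n_r=0$ or $m_b+w>n_r$.
\end{theorem}

Boards of types I and II are the main cases in~\cite{DJ}. We continue that numbering.

\begin{definition}
\label{def:typeIII}
A state with colors $b$, $r$ and $g$ is of \emph{type III} if the following hold.
\begin{itemize}
\item Player $\B$ is active and is the heir of $g$.
\item The board has $\ell\geq 1$ long $r$-piles $\rho_1,\dots,\rho_\ell$, each containing a $b$ chip, and $k_g\geq 0$ $g$-piles. All other piles are empty.
\item We have $m_g<\ell$ and $n_r\geq 1$.
\end{itemize}
A set $I\subseteq\{1,\dots,\ell\}$ is \emph{admissible} if $|I|=\ell-m_g-1$. For such a set, let
\begin{align*}
M_I&=m_b-n_r-\sum_{i\in I}|\rho_i|_r, & u_I&=2M_I-C_I,\\
C_I&=n_g+\sum_{i\in I}|\rho_i|_g, & v_I&=3M_I-2C_I+m_r+m_g+k_g.
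\end{align*}
\end{definition}

An admissible set lists the piles that $\B$ leaves to $\R$ after covering as many as possible. Section~\ref{sec:typeIII} is devoted to the following characterization.

\begin{framed}
\noindent In a state of type III with $k$ piles, $\B$ has a winning strategy if and only if some admissible set $I$ satisfies
\begin{equation}
\label{eq:win}
u_I\geq k \qquad\text{or}\qquad \big(\,u_I\geq 2 \quad\text{and}\quad v_I\geq 2\,\big).
\end{equation}
\end{framed}

Table~\ref{tab:summary} compares our lower bounds with the two-color case.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l||l|l|l|}
\hline
colors & setting & result & Theorem\\ \hline\hline
two & counts in binary & winner in polynomial time & \ref{thm:two}\\ \hline
two & boards with at most $N$ chips & at most $2N+1$ classes & \ref{thm:two}\\ \hline
three & counts in binary, Special Rule & NP-hard & \ref{thm:hard}\\ \hline
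three & at most $N$ chips, $k=\infty$, Special Rule & $2^{\Omega(N^{2/3})}$ classes & \ref{thm:classes}\\ \hline
unbounded & chips listed, $k$ finite, either rule & NP-hard & \ref{thm:many}\\ \hline
\end{tabular}
\caption{Two-player endgames, by number of colors in play.\label{tab:summary}}
\end{table}

\section{Type III States}
\label{sec:typeIII}

We first give a winning strategy for $\B$ under each alternative of~\eqref{eq:win} (refer to Propositions~\ref{prop:B1} and~\ref{prop:B2}). We then give one for $\R$ in all other cases (refer to Proposition~\ref{prop:R}). Two ingredients come from the strategy $\mathcal{S}$ of~\cite{DJ}: capturing all of one's own piles, and answering a guard by covering it with a guard.

\subsection{Winning States for Blue}

Fix an admissible set $I$ satisfying~\eqref{eq:win}. Then $u_I\geq 1$, so $m_b\geq 1$. In both strategies, the first round of $\B$ is the following \emph{opening}. Among the $m_g+1$ piles $\rho_i$ with $i\notin I$, player $\B$ places one $g$ chip on each of the first $m_g$, and then a guard on the last.

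A pile $\rho_i$ with $i\in I$ is \emph{reserved} until a chip is placed on it. We say that $\R$ \emph{controls} the chips in their hand and those in reserved piles. At any moment, let
\begin{align*}
M&=(\text{number of guards of }\B)-(\text{number of $r$ chips that $\R$ controls}),\\
C&=\text{number of $g$ chips that $\R$ controls}.
\end{align*}
After the opening, $M=M_I-1$ and $C=C_I$, and there is exactly one $b$-pile.

In both strategies, $\B$ makes no gifts and ends each round with no $r$-pile on the board other than reserved ones. Hence $\R$ only ever captures reserved piles, and the numbers of $r$ chips and of $g$ chips that $\R$ controls never increase. In particular, $C$ drops by at least $1$ whenever $\R$ places a $g$ chip.

\begin{prop}
\label{prop:B1}
If $u_I\geq k$, then $\B$ wins by playing the opening and then, in each round, placing a guard on the pile where $\R$ last played.
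\end{prop}

\begin{proof}
Here $k$ is finite. Let $O$ be the number of piles, empty or not, that are not $b$-piles. We maintain the inequality
\begin{equation}
\label{eq:follow}
2M-C-O\geq -1 .
\end{equation}
After the opening, the left side equals $u_I-k-1$, so~\eqref{eq:follow} holds.

A move that does not end the round of $\R$ is one of the following: capturing a reserved pile, placing a $b$ chip on a pile that is not a $b$-pile, or placing a $g$ chip. The first two do not increase $O$. The third decreases $C$ and increases $O$ by at most $1$. All three preserve~\eqref{eq:follow}.

Player $\R$ can end their round on a pile $\pi$ in three ways. None of them leaves $\pi$ as a $b$-pile, so the reply of $\B$ returns the turn to $\R$.
\begin{enumerate}
\item Suppose $\R$ places a $g$ chip. Before this move, $\pi$ is not a $b$-pile, so $C\geq 1$ and $O\geq 1$. By~\eqref{eq:follow}, $M\geq 1$, so $\B$ has a guard. The move and the reply decrease $M$ by at most $1$, $C$ by at least $1$, and $O$ by $1$.
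\item Suppose $\R$ places a guard. Before this move, $M\geq 0$ by~\eqref{eq:follow}, so $\B$ has a guard too. The move and the reply leave $M$ and $C$ unchanged and do not increase $O$.
\item Suppose $\R$ makes a gift. Then $\B$ gains at least one guard and places one on the emptied pile. Thus $M$ does not decrease, and $C$ and $O$ are unchanged.
\end{enumerate}
In each case, $\B$ can reply and~\eqref{eq:follow} is preserved.
\end{proof}

\begin{definition}[Strategy $\mathcal{T}$]
In each round after the opening, $\B$ does the following.
\begin{enumerate}
\item Capture all $b$-piles. In every capture, including those caused by gifts, discard a chip that is not blue if there is one.
\item If $\R$ ended their round with a guard, place a guard on top of it. Otherwise, make the first available move in this list:
\begin{enumerate}
\item place a guard on a $g$-pile;
\item place an $r$ chip on an empty pile, and then a guard on top of it;
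\item place a guard on an empty pile.
\end{enumerate}
\end{enumerate}
\end{definition}

If $\R$ did not end their round with a guard, then the pile where $\R$ last played is a $g$-pile or is empty. So Step 2 can be carried out whenever $\B$ has a guard.

\begin{prop}
\label{prop:B2}
If $u_I\geq 2$ and $v_I\geq 2$, then $\B$ wins by playing the opening and then applying $\mathcal{T}$.
\end{prop}

Let $L$ be the number of long $b$-piles. Let $F$ be the number of $g$-piles plus the number of $r$ chips in the hand of $\B$. Set
\[
U=2M-C+L \qquad\text{and}\qquad V=3M-2C+F+3L .
\]
We prove by induction that each round of $\R$ starts in one of two situations:
\begin{description}
\item[(A)] $L=1$, $U\geq 1$ and $V\geq 2$;
\item[(B)] $L=F=0$ and $V\geq 0$.
\end{description}

\begin{proof}
After the opening, $L=1$, $U=u_I-1$ and $V=v_I$, so (A) holds.

Consider a round of $\R$ that starts in (A) or (B). In both situations, $2M\geq C\geq 0$. If $\B$ has no guard, it follows that $\R$ controls no $r$ chip and no $g$ chip, and so can end the round only with a gift. Hence, unless $\R$ is eliminated, $\B$ starts the next round with a guard and can apply $\mathcal{T}$.

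The following table gives lower bounds on the changes in $U$ and $V$. It covers Step 1 of $\mathcal{T}$ and every move of $\R$ except ending the round with a guard.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
move & $U$ & $V$\\ \hline
$\R$ captures a reserved pile & $0$ & $0$\\
$\R$ places a $b$ chip on a pile that is not a $b$-pile & $0$ & $0$\\
$\R$ places a $g$ chip on a long $b$-pile & $0$ & $0$\\
$\R$ places a $g$ chip on a $b$-singleton, an $r$-pile or an empty pile & $+1$ & $+3$\\
$\R$ kills a $g$-pile & $+1$ & $+1$\\
$\R$ makes a gift & $+2$ & $+3$\\
$\B$ captures a $b$-pile & $0$ & $0$\\ \hline
\end{tabular}
\end{center}
In the second row, $F$ drops only if $L$ rises. In the last two rows, if $L$ drops by $1$, then $M$ rises by at least $2$ and at least $1$, respectively (refer to Lemma~\ref{lem:moves}). There are two cases.

\begin{enumerate}
\item Suppose $\R$ ends the round with a guard on a pile $\pi$. Together, this move and Step 2 leave $M$ and $C$ unchanged and make $\pi$ a long $b$-pile. If $\pi$ was already one, then $L$ and $F$ are unchanged. Otherwise, $L$ rises by $1$ and $F$ drops by at most $1$. So neither $U$ nor $V$ decreases over the two rounds, and at the end $L=1$.

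Thus, if (A) held, it holds again. If (B) held, then $M$ has not decreased and $C$ has not increased, so $2M-C\geq 0$ and $3M-2C\geq 0$ still hold. With $L=1$, this gives (A).

\item Suppose $\R$ ends the round with a $g$ chip or a gift. We claim that after Step 1,
\begin{equation}
\label{eq:ready}
L=0,\qquad U\geq 2 \qquad\text{and}\qquad V\geq 3 .
\end{equation}
This follows from the table if (A) held, or if (B) held and $\R$ made a gift.

Assume that (B) held and that $\R$ ended with a $g$ chip. At the start of the round, $C\geq 1$ and $3M\geq 2C$, so $U=2M-C\geq 1$. By the table, now $U\geq 2$. If the last move was not a kill, then the table also gives $V\geq 3$. If it was a kill, then $\R$ placed at least two $g$ chips, because the round started with no $g$-pile. In that case, $V\geq 3M-2C\geq 4$. This proves~\eqref{eq:ready}.

If now $F\geq 1$, then $\B$ plays 2(a) or 2(b). This decreases $M$ and $F$ by $1$ and makes $L=1$. Both $U$ and $V$ drop by $1$, and (A) holds. If $F=0$, then $\B$ plays 2(c), so $V$ drops by $3$ and (B) holds.\qedhere
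\end{enumerate}
\end{proof}

\subsection{Winning States for Red}

In this subsection, we count the green chips of $\B$ as though they were guards. For any three-color state in which $\B$ is the heir of $g$, let
\begin{itemize}
\item $m$ be the total number of $b$ chips and $g$ chips in the hand of $\B$;
\item $n$ and $c$ be the numbers of $r$ chips and of $g$ chips in the hand of $\R$;
\item $f$ be the total number of $r$-piles, $g$-piles, and $r$ chips in the hand of $\B$;
\item $o$ be the number of piles that are not $b$-piles (so $o=\infty$ if $k=\infty$).
\end{itemize}
Set $D=m-n$, $u=2D-c$ and $v=3D-2c+f$.

\begin{lemma}
\label{lem:guards}
Suppose that $\B$ is active, that $D\leq 0$, and that either $m=0$ or there is no long $b$-pile. Then $\R$ has a winning strategy.
\end{lemma}

\begin{proof}
In each round, $\R$ places a guard on the pile where $\B$ last played. At that moment, this pile is not an $r$-pile, so the turn returns to $\B$.

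Player $\B$ cannot capture a long pile. Hence the moves that do not end their round do not increase $m$, and they create no $b$-pile. If $\B$ ends the round with a gift, then $\R$ gains at least the guard needed for the reply. Otherwise, just before the last move, $n\geq m\geq 1$ and there is no long $b$-pile. That move and the reply decrease $m$ and $n$ by $1$ each and leave no long $b$-pile. In both cases, the hypotheses hold again.
\end{proof}

We call a state \emph{safe} if $\B$ is active, there is no long $b$-pile, and
\begin{equation}
\label{eq:safe}
u<o \qquad\text{and}\qquad \big(\,u\leq 1\quad\text{or}\quad v\leq 2\,\big).
\end{equation}

\begin{lemma}
\label{lem:safe}
From a safe state, $\R$ has a winning strategy.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:guards}, we may assume that $D\geq 1$. Then each of $u\leq 1$ and $v\leq 2$ implies $c\geq 1$. We show that after any move of $\B$, player $\R$ can reach a safe state or a state covered by Lemma~\ref{lem:guards}.

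First consider the moves that do not end the round. None of them creates a $b$-pile or decreases $o$. Capturing a $b$-singleton or placing an $r$ chip leaves $D$ unchanged and does not increase $f$. Placing a $g$ chip decreases $D$ by $1$ and increases $f$ by at most $1$. So the state remains safe.

Player $\B$ can end the round in four ways. All conditions below refer to the state before this move, and all changes include the reply of $\R$.
\begin{enumerate}
\item Suppose $\B$ makes a gift. Then $\R$ gains at least one guard and places one on the emptied pile. Neither $u$ nor $v$ increases, and $o$ is unchanged.

\item Suppose $\B$ places a $g$ chip on an empty pile or on a $b$-singleton. Then $\R$ kills that pile with one $g$ chip. Both $D$ and $c$ drop by $1$, and $f$ is unchanged. So $u$ and $v$ decrease, and $o$ does not.

\item Suppose $\B$ places a guard on an empty pile.
\begin{enumerate}
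\item If $o\geq 2$, then some other pile is not a $b$-pile, and $\R$ ends their round by placing a $g$ chip on it. Both $D$ and $c$ drop by $1$, and $f$ rises by at most $1$. So $u$ and $o$ both drop by $1$, and $v$ does not increase.
\item If $o=1$, then $u\leq 0$, so $c\geq 2D\geq 2$. Player $\R$ kills the new singleton with two $g$ chips. Then $u$ and $o$ are unchanged, and $u\leq 0$ gives~\eqref{eq:safe}.
\end{enumerate}

\item Suppose $\B$ places a guard on an $r$-pile or a $g$-pile $\pi$.
\begin{enumerate}
\item If $n\geq 1$, then $\R$ places a guard on $\pi$. None of $D$, $c$, $f$ and $o$ changes.
\item If $n=0$ and $c\geq 2$, then $\R$ kills $\pi$ with two $g$ chips. Both $D$ and $f$ drop by $1$, and $c$ drops by $2$. None of $u$, $v$ and $o$ changes.
\item If $n=0$ and $c=1$, then each of $u\leq 1$ and $v\leq 2$ forces $D=1$. Hence $m=1$, $u=1$ and $o\geq 2$. Player $\R$ ends their round by placing the $g$ chip on another pile that is not a $b$-pile. Now $m=n=0$, and Lemma~\ref{lem:guards} applies.
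\end{enumerate}
\end{enumerate}
Outside Case 4(c), no long $b$-pile remains, so the new state is safe.
\end{proof}

\begin{prop}
\label{prop:R}
If no admissible set satisfies~\eqref{eq:win} in a state of type III, then $\R$ has a winning strategy.
\end{prop}

\begin{proof}
We may assume that $\B$ completes their first round. Consider the moment just before its final move. No $b$-pile has appeared so far, so $\B$ has placed no guard and has captured nothing. Let $j\leq m_g$ be the number of $g$ chips placed up to this moment.

Let $J$ be the set of indices $i$ such that $\B$ places no chip on $\rho_i$ during the whole round, final move included. Let $t=\ell-|J|$. The first chip placed on a pile $\rho_i$ ends the round unless it is green. Hence at least $t-1$ of the $j$ green chips were placed on non-empty piles. In particular, $|J|\geq\ell-j-1$, so $J$ contains an admissible set $I$ and at least $m_g-j$ further indices.

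Since $n_r\geq 1$, player $\R$ can begin by capturing every $\rho_i$ with $i\in J$, discarding a $b$ chip from each. These captures commute with the final move of $\B$, so we may regard them as made just before it. By Lemma~\ref{lem:safe}, it suffices to show that the resulting state, with $\B$ still active, is safe.

This state has no $b$-pile, so $o=k$. Every $\rho_i$ contains an $r$ chip, so
\[
D=m_b+m_g-j-n_r-\sum_{i\in J}|\rho_i|_r\leq M_I
\qquad\text{and}\qquad c\geq C_I .
\]
Leaving out the piles indexed by $J$, the value of $f$ at the start of the round was $m_r+k_g+t$. It increased, by $1$, only when a $g$ chip was placed on an empty pile, which happened at most $j-t+1$ times. Therefore $f\leq m_r+m_g+k_g+1$.

It follows that $u\leq u_I$ and $v\leq v_I+1$. Since $I$ does not satisfy~\eqref{eq:win}, we have $u_I<k$, and $u_I\leq 1$ or $v_I\leq 1$. This gives~\eqref{eq:safe}.
\end{proof}

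Propositions~\ref{prop:B1}, \ref{prop:B2} and~\ref{prop:R} together give the characterization.

\begin{theorem}
\label{thm:typeIII}
Under the Special Rule, in a state of type III with $k\leq\infty$ piles, $\B$ has a winning strategy if and only if some admissible set $I$ satisfies $u_I\geq k$, or satisfies both $u_I\geq 2$ and $v_I\geq 2$.
\end{theorem}

\section{Lower Bounds with Three Colors}
\label{sec:three}

For integers $x\geq 1$ and $y\geq 0$, let $\rho(x,y)$ be the pile made, from the bottom, of $y$ copies of $(b,g)$ followed by $x$ copies of $(b,r)$. It is a long $r$-pile containing a $b$ chip. Leaving it to $\R$ subtracts $2x+y$ from $u_I$ and $3x+2y$ from $v_I$. Both lower bounds rest on the linear independence of these two forms.

\subsection{Deciding the Winner from the Counts}

The \emph{counts} of a type III state are $k$, $k_g$, the six numbers describing the hands, and the number of chips of each color in each $\rho_i$. These are the three-color analogues of the data used in~\cite{DJ}.

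\begin{theorem}
\label{thm:hard}
Under the Special Rule, it is NP-complete to decide whether $\B$ wins a type III state given by its counts in binary. This remains true under either of the following restrictions:
\begin{enumerate}
\item the board is unlimited and $k_g=0$;
\item the board has no empty pile and $m_r=0$.
\end{enumerate}
In particular, deciding two-player, three-color endgames from binary counts is NP-hard.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:typeIII}, an admissible set satisfying~\eqref{eq:win} is a certificate, so the problem is in NP.

We reduce from the following NP-complete form of \textsc{Partition}~\cite[Problem SP12]{GJ}. Given positive integers $s_1,\dots,s_{2q}$ with sum $2T$, decide whether some $q$ of them have sum $T$. Note that $T\geq q$. Let $\ell=2q$ and
\[
\rho_i=\rho(3s_i,\;10T-5s_i),\qquad
\B=(5qT+T+2,\;m_r,\;q-1),\qquad
\R=(0,\;1,\;T),
\]
where $m_r$ and $k_g$ satisfy
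\[
m_r+k_g=5qT-2T-q\;\geq\;2T .
\]
For the first restriction, take $k_g=0$ and $k=\infty$. For the second, take $m_r=0$, let the $g$-piles be singletons, and take $k=2q+k_g$. In both cases, the state is of type III, its counts can be computed in polynomial time, and $k\geq 2T+2$.

The admissible sets are those of size $q$. For such a set $I$, write $s=\sum_{i\in I}s_i$. Then
\[
M_I=5qT+T+1-3s \qquad\text{and}\qquad C_I=10qT+T-5s,
\]
from which
\[
u_I=2+(T-s) \qquad\text{and}\qquad v_I=2-(T-s).
\]
In particular, $u_I<k$. So $I$ satisfies~\eqref{eq:win} if and only if $s=T$, and the result follows from Theorem~\ref{thm:typeIII}.
\end{proof}

The binary encoding is needed for this family. Dynamic programming over $\rho_1,\dots,\rho_\ell$ lists all attainable triples $\big(|I|,\sum_{i\in I}|\rho_i|_r,\sum_{i\in I}|\rho_i|_g\big)$. By Theorem~\ref{thm:typeIII}, type III states can therefore be decided in time polynomial in the number of chips.

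\subsection{The Number of Inequivalent Boards}

The next bound needs no complexity assumption. Fix the set of colors, and let $\B$ be active and the heir of any neutral color. Two unlimited boards are \emph{equivalent} if they have the same winner for every choice of the two hands in those colors.

With two colors, the integer $w$ of Theorem~\ref{thm:two} determines the class of a board. So boards with at most $N$ chips fall into at most $2N+1$ classes, and $O(\log N)$ bits record all that matters about a board. With three colors, $\Omega(N^{2/3})$ bits are required.

\begin{theorem}
\label{thm:classes}
With three colors and the Special Rule, the unlimited boards with at most $N$ chips fall into $2^{\Omega(N^{2/3})}$ equivalence classes.
\end{theorem}

\begin{proof}
Let $t\geq 2$ and $\ell=\lfloor t^2/2\rfloor+1$. For each $A\subseteq\{1,\dots,t\}^2$ of size $\ell-1$, let $\mathbb{B}_A$ be the board whose non-empty piles are the $\rho(x,y)$ with $(x,y)\in A\cup\{(t+1,t+1)\}$. There are at least $2^{t^2}/(t^2+1)$ such boards, each with $O(t^3)$ chips. It suffices to show that the class of $\mathbb{B}_A$ determines $A$.

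Write the piles as $\rho_i=\rho(x_i,y_i)$. Given $j\in\{0,\dots,\ell-1\}$ and integers $P$ and $Q$, let $m_g=\ell-1-j$ and consider the hands
\[
\B=(d+1,\;d+Q-2P-2-m_g,\;m_g),\qquad \R=(0,\;1,\;2d-2-P),
\]
where $d$ is the least positive integer that makes all entries nonnegative. These hands do not depend on $A$. The state is of type III, the admissible sets are those of size $j$, and
\[
u_I=2+P-\sum_{i\in I}(2x_i+y_i),\qquad v_I=2+Q-\sum_{i\in I}(3x_i+2y_i).
\]
Give $\rho_i$ the weight $(2x_i+y_i)+\sqrt2\,(3x_i+2y_i)$. By Theorem~\ref{thm:typeIII}, the minimum of $P+\sqrt2\,Q$ over the pairs $(P,Q)$ for which $\B$ wins is the sum of the $j$ smallest weights.

Letting $j$ vary, we see that the class of $\mathbb{B}_A$ determines the $\ell-1$ smallest weights. These are the weights of the piles coming from $A$. Since $\sqrt2$ is irrational, a weight determines both $2x+y$ and $3x+2y$, and hence $(x,y)$.
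\end{proof}

\section{A Lower Bound with Many Colors}
\label{sec:many}

We now let the game start with any number of players, all but two of whom have been eliminated. Hardness then needs neither large numbers nor the Special Rule. The idea is that, on a limited board, the outcome can depend on whether $\R$ obtains two neutral chips of the same color.

We reduce from \textsc{Vertex Cover}~\cite{GJ}. Given a graph $G$ with $\nu$ vertices and an integer $\tau$ with $1\leq\tau\leq\nu$, this NP-complete problem asks whether some $\tau$ vertices meet every edge.

Call a neutral chip \emph{fresh} if no other chip has its color. Give each edge $e$ its own neutral color $z_e$. We build the following state, in which $\B$ is active.
\begin{itemize}
\item The board has exactly $k=\nu$ piles, one for each vertex. From the bottom, the pile of a vertex contains a fresh chip, one $z_e$ chip for each incident edge $e$, and an $r$ chip.
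\item Player $\B$ has $2\nu-\tau+1$ guards and $\tau-1$ fresh chips.
\item Player $\R$ has one guard and $4\nu$ fresh chips.
\end{itemize}
A pile is \emph{closed} if its highest non-neutral chip is blue. All other piles, including empty ones, are \emph{open}. A neutral chip that does not kill leaves the pile open or closed as it was. Player $\R$ can end a round with such a chip exactly when the pile is open.

The next two propositions hold no matter which player becomes active after a kill.

\begin{prop}
\label{prop:manyB}
If $G$ has a vertex cover $W$ of size $\tau$, then $\B$ has a winning strategy.
\end{prop}

\begin{proof}
Player $\B$ places a fresh chip on each of $\tau-1$ piles of $W$, keeping the turn each time, and then a guard on the remaining pile of $W$. In each later round, $\B$ places a guard on the pile where $\R$ last played. Call a pile outside $W$ \emph{reserved} until a chip is placed on it.

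Consider the play up to the first kill, if there is one. During a round of $\R$, the only $r$-piles are the reserved ones. So $\R$ captures only reserved piles and never holds a $b$ chip. Consequently, $\B$ never captures, and the piles of $W$ stay on the board. For each edge $e$, one of the two $z_e$ chips is buried in a pile of $W$. All other neutral chips are fresh. Hence there is no first kill.

Let $\Phi$ be the number of guards of $\R$, plus the number of reserved piles, plus the number of open piles. After the first round,
\[
\Phi=1+(\nu-\tau)+(\nu-1)=2\nu-\tau,
\]
which is the number of guards of $\B$. Capturing a reserved pile gains at most one guard and leaves the pile open. So no move of $\R$ that keeps the turn increases $\Phi$.

To end a round, $\R$ must spend a guard or place a neutral chip on an open pile. Either move requires $\Phi\geq 1$. The reply of $\B$ closes the played pile, so the move and the reply together decrease $\Phi$ by at least $1$. By induction, $\B$ has at least $\Phi$ guards at the start of each round of $\R$, and can always reply.
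\end{proof}

\begin{prop}
\label{prop:manyR}
If $G$ has no vertex cover of size $\tau$, then $\R$ has a winning strategy.
\end{prop}

\begin{proof}
In the first round, $\B$ places some number $j\leq\tau-1$ of fresh chips and then a guard. At most $j+1\leq\tau$ piles are touched, so the piles at both ends of some edge $e$ are untouched. Player $\R$ captures all untouched piles, discarding the bottom chip of each, and so obtains both $z_e$ chips.

Let $\Psi$ be the number of guards of $\R$, plus the number of open piles, plus $1$ if $\R$ holds both $z_e$ chips. At this point,
\[
\Psi\geq(\nu-j)+(\nu-1)+1=2\nu-j,
\]
whereas $\B$ holds $2\nu-j-1$ chips. We show that $\Psi$ keeps exceeding the number of chips held by $\B$.

In this round and in each later one, $\R$ first places a fresh chip on the $b$-pile, if there is one, which keeps the turn. Then $\R$ makes the first available move in the following list. One of them is available because $\Psi\geq 1$.
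\begin{enumerate}
\item If some pile is open, $\R$ places a fresh chip on it and gives the turn to $\B$.
\item If $\R$ has a guard, they place it on a closed pile, which opens it.
\item Player $\R$ kills a closed pile with the two $z_e$ chips, which opens it. If still active, $\R$ places a fresh chip there and gives the turn to $\B$.
\end{enumerate}
These moves leave $\Psi$ unchanged. Since $\B$ creates at most one $b$-pile per round, they also leave no $b$-pile on the board.

Thus $\B$ never captures, and holds only guards and fresh chips. In each round, $\B$ spends at least one chip and closes at most one pile, so the inequality is preserved. Finally, $\B$ started with $2\nu$ chips, so $\R$ plays at most $2\nu$ rounds. Each uses at most two fresh chips, so the supply of $4\nu$ is enough.
\end{proof}

The state has $8\nu+2|E(G)|+1$ chips and can be built in polynomial time. Propositions~\ref{prop:manyB} and~\ref{prop:manyR} therefore give our last theorem.

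\begin{theorem}
\label{thm:many}
Let the number of neutral colors and the finite number of piles be part of the input. Then deciding the winner of a two-player SLS endgame is NP-hard, even if the chips are listed one by one and each neutral color has at most two chips. This holds under the Rebound Rule, and under the Special Rule with any assignment of heirs.
\end{theorem}

\section{Conclusion}

Under the rules of De Carufel and Jerade, and unless $\mathrm{P}=\mathrm{NP}$, two is the largest number of colors for which the winner of a two-player endgame can be computed from the binary chip counts in polynomial time. Exact characterizations with three colors remain possible, as Theorem~\ref{thm:typeIII} shows, but they must be able to express \textsc{Partition}. They also cannot reduce the board to a bounded number of polynomially bounded integers.

Our bounds do not exclude an algorithm, for a fixed number of colors and every number of piles, whose running time is polynomial in the number of chips. We have given one for type III states only. By Theorem~\ref{thm:many}, such an algorithm cannot also be polynomial in the number of colors unless $\mathrm{P}=\mathrm{NP}$. We also leave open whether Theorem~\ref{thm:hard} has an analogue under the Rebound Rule on limited boards, and whether the problem in Theorem~\ref{thm:many} belongs to NP.

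\end{document}
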